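# The Auction Algorithm on Random Assignment Problems: Nearly Linear Complexity with ε-Scaling and a Greedy Opening

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper analyzes the auction algorithm on random assignment problems with $N$ sources, $N$ sinks and independent uniform weights. The graph may be complete, or random with expected degree at least $\log^3N$. The algorithm is operated with $\epsilon$-scaling and maximal bidding increments. In each scaling phase the source with the largest price adjustment margin bids first, until some source is outbid, and the order is arbitrary afterwards. We show that, with probability tending to one, an optimal assignment is obtained after $N\log^{O(1)}N$ bids. For these rules, this confirms a running time conjectured by Bertsekas, with high probability and up to logarithmic factors. With $\epsilon$-scaling and arbitrary order and increments, we obtain the bound $N^{3/2}\log^{O(1)}N$.

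# 1 Introduction

The auction algorithm of Bertsekas [Ber79] solves the assignment problem by letting unassigned sources bid for sinks, each bid raising a price by at least $\epsilon$. The original paper recommends bidding the largest permitted amount. It also suggests taking the initial prices from a run with a larger $\epsilon$. With the latter device, now called $\epsilon$-scaling, the worst case running time is $O(NA\log(NM))$ for $N$ sources, $A$ links and integer weights bounded by $M$ [Ber88]. In practice the algorithm is much faster. Bertsekas conjectured that for uniformly distributed weights its average running time is $O(A\log N)$; see [NL14], where the conjecture is attributed to [BCT91].

Little has been proved in this direction. Schwartz [Sch94] gave an approximate analysis. Naparstek and Leshem [NL14] obtained a nearly linear bound when the weights are 0 or 1, using the fact that random graphs have short augmenting paths (see also [KA21]). With general weights such an argument gives a number of bids proportional to $N/\epsilon$, and $\epsilon$ must be polynomially small to guarantee optimality. Better worst case bounds are known for a hybrid of the auction and shortest path methods [OA92] and for interior point methods [CKL+22], but they do not describe the bidding process. To our knowledge, no bound below the worst case order $N^2$ was known for the number of bids that solve the random weighted problem exactly.

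We prove a bound of $N\log^{O(1)}N$ bids for the algorithm with $\epsilon$-scaling and maximal increments, on graphs of expected degree at least $\log^3N$. The algorithm leaves the choice of the next bidder open, and we specify it only at the start of each phase, by the largest-regret rule of Vogel [RV58]. The result falls short of the literal conjecture in three ways: it uses this rule, it holds with high probability rather than in expectation, and the power of the logarithm is large. Without any rule on order or increments we prove a bound of $N^{3/2}\log^{O(1)}N$.

The analysis has two parts. The probabilistic part shows that, in suitable units and up to logarithmic factors, prices that satisfy $\epsilon$-complementary slackness are determined to within $\sqrt\epsilon$ on the part of the graph that remains contested. The deterministic part shows that this contested part consists mostly of long paths, along which maximal increments grow from one bid to the next. Price wars on these paths therefore end quickly.

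Some of the tools are borrowed. Conditioning on an optimal basis is the method of [DFM86]. The rooted shortest path coordinates of Section 3, and their connection with the matrix-tree theorem, are due to Mordant [Mor26]. Lemma 1 is an expansion argument of a familiar kind [FS07], [NL14]. The scale $\sqrt\epsilon$ is the one suggested by the predictions of Aldous and Percus [AP03] for nearly optimal matchings.

# 2 The Algorithm and Its Complexity on Random Problems

Consider $N$ sources and $N$ sinks, and let $\log^3N\le d\le N$. Each pair $(i,j)$ is a link with probability $d/N$, and each link has a weight $a_{ij}$ uniformly distributed on $[0,d]$, all independently. The length of the interval only fixes the units. We seek a complete assignment of maximum weight.

Given prices $p$, the *slack* of link $(i,j)$ is $\max_k(a_{ik}-p_k)-(a_{ij}-p_j)$. An assignment and a price vector satisfy *$\epsilon$-CS* if all links of the assignment have slack at most $\epsilon$. A *preferred sink* of $i$ is one with zero slack. The *price adjustment margin* $\pi_i$ is the difference between the largest and the second largest of the numbers $a_{ij}-p_j$.

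In a *bid*, an unassigned source $i$ raises the price of a preferred sink by an increment in $[\epsilon,\pi_i+\epsilon]$ and is assigned to it. The previous owner, if any, is *outbid* and becomes unassigned. A *phase* starts with given prices and the empty assignment, and continues until the assignment is complete. Bids preserve $\epsilon$-CS, and an assigned sink remains assigned. We consider two rules.

**(M)** Every increment is $\pi_i+\epsilon$.

**(O)** Until some source is outbid for the first time in the phase, the bidder is an unassigned source with the largest current $\pi_i$.

**Proposition 1.** There is an absolute constant $C$ such that the following holds with probability tending to one as $N\to\infty$. A complete assignment exists. Consider any $\epsilon>0$ and any phase whose initial prices satisfy $2\epsilon$-CS with some complete assignment. If $\epsilon\ge1$, zero initial prices are also allowed.

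a) Under rules (M) and (O), the phase has at most $N\log^CN$ bids.

b) With arbitrary order and increments, it has at most $N^{3/2}\log^CN$ bids.

c) If $\epsilon\le1/(N\log^CN)$, it ends at an optimal assignment.

Start with zero prices and $\epsilon=1$, halve $\epsilon$ after each phase, and stop after the first phase with $\epsilon\le N^{-2}$. There are $O(\log N)$ phases, so *under (M) and (O) the problem is solved, with probability tending to one, by $O(N\log^{C+1}N)$ bids.*

Throughout, $N$ is large and $L=\lfloor\log^3N\rfloor$. We write $X\lesssim Y$ if $X\le L^cY$ for an absolute constant $c$. We use costs $c_{ij}=d-a_{ij}$, with $c_{ij}=\infty$ for missing links.

Call a link *cheap* if $c_{ij}\le100\log N$. With probability tending to one, every set of $s$ sources or $s$ sinks has at least $\min\{2s,0.6N\}$ neighbors through cheap links. Indeed, it suffices to treat $s\le\lceil0.3N\rceil$, and the failure probability is at most $\sum_s2N^{3s}e^{-30s\log N}$. We assume this property, which also implies Hall's condition. Put $R(\epsilon)=3(\epsilon+100\log N)\log_2N$.

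**Lemma 1.** Let $(\mathcal A,q)$ satisfy $\epsilon$-CS, with $\epsilon\ge0$. Let $\lambda$ be the largest price of an unassigned sink, or the smallest price if $\mathcal A$ is complete. Then $\max_jq_j\le\lambda+R(\epsilon)$.

*Proof.* Put $\eta=\epsilon+100\log N$, $B_t=\{j\mid q_j\ge\max q-t\eta\}$ and $B'_t=\{j\mid q_j\le\lambda+t\eta\}$.

If all sinks of $B_t$ are assigned, the cheap neighbors of their owners lie in $B_{t+1}$. A source with a cheap link to $B'_t$ is unassigned or owns a sink of $B'_{t+1}$. Moreover $B'_{t+1}$ contains all unassigned sinks, and these are as numerous as the unassigned sources.

Hence for $t=\lceil\log_2N\rceil$ we have $|B'_t|\ge0.6N$, and $B_t$ either contains an unassigned sink or has at least $0.6N$ elements. In both cases $B_t$ meets $B'_t$. QED

Unassigned sinks have their initial prices. So by Lemma 1 each sink receives at most $1+2R(2\epsilon)/\epsilon$ bids in a phase. This proves parts a) and b) when $\epsilon\ge L^{-c}$, for any fixed $c$.

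For $\epsilon\le1$, Lemma 1 shows that prices always lie within $O(\log^2N)$ of each other. Each source has two cheap links. Therefore links with $c_{ij}\ge L$ never have slack at most $2\epsilon$, and are never best or second best. Only the numbers $\min\{c_{ij},L\}$ matter.

Now suppose instead that all $N^2$ costs are independent exponentials of mean $N$. The relative entropy between the two laws of $\min\{c_{ij},L\}$ is $O(L^3/N^3)$ per entry. By Pinsker's inequality, the two models can be coupled so that all these numbers agree with probability tending to one. The phases then coincide, and so do the optimal assignments, which are characterized by $0$-CS. *We therefore assume from now on that the costs are exponential with mean $N$.*

# 3 The Structure of the Optimal Dual Solution

The optimal assignment is almost surely unique. Renumber the sources so that it consists of the links $(j,j)$. *Vertex* $j$ will stand for both source $j$ and sink $j$, and *arc* $j\to k$ for link $(j,k)$ with $k\ne j$. Let $V$ be the set of vertices.

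Choose a *root* $o$. Let $p^*_j$ be the shortest distance from $j$ to $o$ with arc lengths $c_{jk}-c_{jj}$, and put

$$u_j=c_{jj}+p^*_j,\qquad r_{jk}=c_{jk}+p^*_k-u_j\ge0 .$$

The shortest paths form a tree directed toward $o$, with arcs $j\to f(j)$ on which $r=0$. Set $f(o)=o$. The *depth* of a vertex is its number of steps to $o$. The *cost* of a path or cycle is the sum of $r$ over its arcs; for a cycle it does not depend on the root.

For a fixed tree, the map from the cost matrix to $(p^*,u)$ and the costs of the nontree arcs is linear with determinant $\pm1$ (cf. [Mor26, Lemma 2.1]). Its image is described by $u_j\ge\max\{p^*_j,p^*_{f(j)}\}$ and $c_{jk}\ge(u_j-p^*_k)_+$. Diagonal links and tree arcs attain the latter bound. Put

$$\Phi(t)=\frac1N\sum_k(t-p^*_k)_+,\qquad G(t)=\int_t^\infty e^{-\Phi(s)}ds,\qquad g_j=\frac{G(p^*_j)}{G(\min p^*)}.$$

Integrating the exponential density gives three facts.

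1. Given $p^*$, the tree has probability proportional to $\prod_{j\ne o}\min\{g_j,g_{f(j)}\}$.
2. Given $p^*$ and $f$, the $u_j$ are independent, with density proportional to $e^{-\Phi}$ on $[\max\{p^*_j,p^*_{f(j)}\},\infty)$.
3. Given $p^*,f,u$, the values $r_{jk}$ on nontree arcs are independent. Each is $(p^*_k-u_j)_+$ plus an exponential of mean $N$.

By Lemma 1 we may condition on a vector $p^*$ whose range is at most $R=R(0)=O(\log^2N)$. Define $t_0$ by $\Phi(t_0)=1$. Call $k$ *low* if $p^*_k\le t_0$, and call $j$ *high* if $u_j\ge t_0$.

Since $t_0-\min p^*\le R+1$, at least $N/(R+1)\ge2N/L$ vertices are low. Since $\Phi$ is convex and 1-Lipschitz, we have $G(t)\ge e^{-\Phi(t)}$ and $G(\min p^*)\le2(R+1)$. It follows that $g_k\ge1/L$ for low $k$, and that $g_k\ge e^{-L}$ for all $k$. It also follows that, given $f$, each vertex is high with probability at least $1/L$.

**Lemma 2.** Given such a vector $p^*$, the following hold with probability at least $1-N^{-3}$.

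a) For every $v$ and $\ell\ge1$, at most $L^9\ell^2$ vertices reach $v$ within $\ell$ steps of $f$.

b) Let $L^{11}\le\ell\le\sqrt N/L^7$. Every tree path with $\ell$ vertices contains at least $\ell/(2L)$ high vertices, and at least $\ell^2/L^{15}$ low vertices reach it within $\ell$ steps.

*Proof.* The claim about high vertices follows from fact 2 and the Chernoff bound. For the rest, put $\kappa(j,k)=\min\{g_j,g_k\}/N$, and extend $\kappa$ additively to pairs of sets. Let $P(j,k)=\kappa(j,k)/\kappa(j,V)$. Then

$$P(j,k)\le\frac{L^2}N,\qquad P(j,k)\ge\frac1{LN}\ \text{ for low }k,\qquad P(j,o)\ge\frac{e^{-L}}N. \tag{1}$$

Choose all $f(j)$ independently with laws $P(j,\cdot)$. By fact 1, the true law is this one conditioned on the event that $f(o)=o$ and there is no other cycle.

We first bound the probability of that event. By the matrix-tree theorem it is $P(o,o)\det(I-P')$, where $P'$ is $P$ without row and column $o$. List the other vertices as $v_1,v_2,\ldots$, low vertices first. By Cramer's rule, as in the analysis of Wilson's algorithm [Wil96], the determinant is $\prod_t(1-\rho_t)$. Here $\rho_t$ is the probability that the chain $P$, started at $v_t$, returns to $v_t$ before visiting $\{o,v_1,\ldots,v_{t-1}\}$. By (1),

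$$(1-\rho_1)^{-1}\le1+L^2e^L,\qquad(1-\rho_t)^{-1}\le1+\frac{L^4}{t-1}\quad(t\ge2).$$

Also $P(o,o)\ge1/N$. So the event has probability at least $e^{-L^5}$. It suffices to prove the claims for independent choices, with failure probability at most $e^{-L^6}$.

a) Let $Z$ count the vertices that reach $v$ within $\ell$ steps. Expose the paths to $v$ from $s-1$ such vertices. Their union with $v$ has at most $s\ell$ vertices. By (1), the expected number of vertices that reach this union within $\ell$ steps is at most $2sL^2\ell^2$. Hence $E[Z^m]\le m!(2L^2\ell^2)^m$, and $Z>L^9\ell^2$ has probability at most $2e^{-L^7/4}$.

b) Fix a starting vertex and expose the first $\ell$ vertices $S_0$ of its path, assumed distinct. Low vertices have the largest values of $\kappa(j,\cdot)$, so each step lands on one with probability at least $2/L$. Thus $S_0$ has at least $\ell/L$ low vertices, except with probability $e^{-L^7}$. Define

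$$U_t=V\setminus(S_0\cup\dots\cup S_t),\qquad S_{t+1}=\{k\in U_t\mid f(k)\in S_t\},$$

$$Y_t=\kappa(S_t,U_t),\qquad X_{t+1}=\kappa(S_{t+1},U_t\cup S_t).$$

Then $Y_0\ge\ell/L^3$. Given the past, the vertices $k\in U_t$ join $S_{t+1}$ independently, with probabilities $\kappa(k,S_t)/\kappa(k,U_t\cup S_t)$. Since $\kappa$ is symmetric, $X_{t+1}$ is a sum of independent terms in $[0,1]$ with mean $Y_t$. Also $Y_{t+1}\le X_{t+1}$.

Let $M_t=\sum_{s<t}(X_{s+1}-Y_s)$, so that $Y_t\le X_t\le Y_0+M_t$ for $t\ge1$. For $|\theta|\le1$, the process $\exp(\theta M_t-\theta^2\sum_{s<t}Y_s)$ is a supermartingale. Put $\tau=\lfloor\ell/L^{10}\rfloor$, take $\theta=\pm1/(16\tau)$, and stop when $|M_t|>Y_0/4$. This shows that $|M_t|\le Y_0/4$ for all $t\le\tau$, except with probability $2e^{-Y_0/(128\tau)}\le2e^{-L^7/128}$.

On the event in a), the sets $S_0,\ldots,S_\tau$ have at most $4L^9\ell^2\le4N/L^5$ vertices in all. Each $U_t$ with $t\le\tau$ then contains at least $N/L$ low vertices, so $\kappa(k,U_t)\ge g_k/L^2$ for every $k$. Consequently

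$$X_{t+1}-Y_{t+1}=\kappa(S_{t+1},S_t\cup S_{t+1})\le\frac{L^2(|S_t|+|S_{t+1}|)}N\,X_{t+1}.$$

For $t<\tau$ these losses total at most $16Y_0/L^3$. Hence $Y_t\ge Y_0/2$ for $t\le\tau$.

As long as these bounds hold, the number of low vertices in $S_{t+1}$ has conditional mean at least $Y_t/L\ge\ell/(2L^4)$. It falls below $\ell/(4L^4)$ with probability at most $e^{-L^7/16}$. Summing over $t<\tau$ gives the claim. Finally, take a union bound over all vertices and all $\ell$. QED

Put $\delta_-=L^{90}/\sqrt N$ and $\delta_+=L^{-15}$. For a *scale* $\delta\in[\delta_-,\delta_+]$ we will select certain vertices as *markers*, and attach to each two sets of vertices, its *tail* and its *funnel*.

An arc is *short* if $r_{jk}\le10\delta$. A *route* is a path of short arcs, possibly a single vertex, with no marker in its interior. Let $\Gamma(v)$ consist of $v$ and the nonmarkers reachable from $v$ by a route.

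**Proposition 2.** With probability tending to one, every cycle with $m$ arcs has cost greater than $1/(Lm)$, and there is a root such that for every scale $\delta$ the markers can be chosen as follows.

a) Their number $K$ satisfies $2\le K\lesssim\delta^2N$. There is a route from each marker to every vertex of its tail, and from every vertex of its funnel to the marker. These routes stay in the tail and the funnel respectively. No vertex is in more than $L^{25}$ tails or more than one funnel.

b) Let $I,J$ be disjoint nonempty sets of markers, with fewer than $\min\{|I|,|J|\}$ markers outside $I\cup J$. Then $r_{jk}\le L^{58}\delta$ for some $j$ in a tail of $I$ and some $k$ in a funnel of $J$.

c) For every $v$ we have $|\Gamma(v)|\le1/(10\delta)$, and fewer than $L$ short nontree arcs start in $\Gamma(v)$.

d) Every vertex has an outgoing short arc, and every cycle of short arcs contains a marker.

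*Proof.* Fix any root and use fact 3. For $n$ a power of two, consider cycles with at most $n$ arcs and cost at most $2/(Ln)$. A cycle with $k\ge1$ nontree arcs is specified by their $k$ heads and the lengths of the tree paths that follow them. The expected number of such cycles is therefore at most $\sum_k(Nn)^k(2/(LnN))^k=O(1/L)$. Summing over $n$ proves the first assertion.

Next fix a root and an integer $\ell$ as in Lemma 2b), and assume the conclusions of that lemma. Let the markers be the vertices whose depth is a positive multiple of $2\ell$ and at which some tree path with $\ell$ vertices ends. The tail of $v$ is $\{v,f(v),\ldots,f^{\ell-1}(v)\}$. Its funnel consists of the vertices that reach $v$ in fewer than $2\ell$ steps.

Funnels are disjoint, and each contains at least $\ell^2/L^{15}$ low vertices. Every tree path with $3\ell$ vertices contains a marker other than its first vertex. So every vertex reaches a marker or the root within $3\ell$ steps, and Lemma 2a) gives

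$$2\le\frac N{L^{10}\ell^2}\le K\le\frac{L^{15}N}{\ell^2}.$$

If $w$ is in the tail of $v$, the whole funnel of $v$ reaches $w$ within $3\ell$ steps. Hence $w$ is in at most $9L^{24}$ tails.

Put $\gamma=L^{53}/\ell$. The tails of $I$ contain at least $|I|\ell/(2L^{26})$ high vertices, and the funnels of $J$ at least $|J|\ell^2/L^{15}$ low ones. By fact 3, the probability that $r_{jk}>\gamma$ for all these pairs is at most $\exp(-L|I||J|/K)$. If $s=\min\{|I|,|J|\}$, the larger set has at least $K/3$ elements, and there are at most $2N^{2s}$ choices of $(I,J)$. So b) holds with bound $\gamma$, except with probability $\sum_s2N^{2s}e^{-Ls/3}$.

For c), regard arcs with $r_{jk}\le10/(\ell L^4)$ as short. Explore $\Gamma(v)$ by following the tree to the next marker or the root, revealing outgoing arcs, and starting a new tree path at the head of each short nontree arc. If $L$ such arcs are found, they are found among the first $3\ell L$ vertices explored. This has probability at most $(30/L^3)^L$. Otherwise $|\Gamma(v)|\le3\ell L$.

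A cycle of short arcs without markers would lie in some $\Gamma(v)$. It would have at most $3\ell L$ arcs and cost at most $10/(\ell L^3)$, contrary to the first assertion.

By a union bound, these conclusions hold for all roots and all $\ell$ simultaneously. Taking $\ell=\lfloor1/(\delta L^4)\rfloor$ gives everything except an outgoing short arc at the root.

To choose the root, first take any root and $\ell=\lfloor\sqrt N/L^7\rfloor$. Apply b) with $I$ a single marker and $J$ all the others. Each marker reaches another at cost at most $\gamma$, so there is a cycle of cost at most $K\gamma\le\delta_-$. Now take the root on this cycle. All arcs of the cycle are then short at every scale. QED

We assume these conclusions from now on. By c) and d), *every walk of short arcs with more than $1/(10\delta)$ vertices contains a marker, and every vertex has a route to a marker.*

Let $W_\delta$ be the set of vertices reachable from markers along short arcs. It is the union of the sets $\Gamma(v)$ over the markers, so

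$$|W_\delta|\lesssim\delta N,\qquad\text{and at most } KL\lesssim\delta^2N\text{ short nontree arcs start in }W_\delta. \tag{2}$$

# 4 Prices that Satisfy Approximate Complementary Slackness

Fix a scale $\delta$ and a pair $(\mathcal A,q)$ satisfying $\delta^2$-CS. The assignment need not be complete. Define the *levels* of sinks and sources by

$$x_j=q_j-p^*_j,\qquad y_i=\min_k(r_{ik}+x_k)\le x_i .$$

The slack of $(i,k)$ is $r_{ik}+x_k-y_i$, so

$$x_k+r_{jk}\le y_j+\delta^2\qquad\text{for }(j,k)\in\mathcal A. \tag{3}$$

The level of a vertex will mean $x_j$. Let $\lambda_0$ be the largest level of an unassigned sink, or $-\infty$ if there is none. Put $Q=L^{90}$.

**Proposition 3.** For every marker $v$,

$$\max_jx_j\le\max\{\lambda_0,x_v\}+Q\delta .$$

We need two lemmas. Viewed on the vertices, $\mathcal A$ splits into loops, cycles and paths, which we call *strands*. A path begins at an unassigned sink and ends at an unassigned source. To a strand $j_1,j_2,\ldots$ attach the sequence $x_{j_1},y_{j_1},x_{j_2},y_{j_2},\ldots$. It is cyclic for loops and cycles. For paths we append a final term $-\infty$.

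A *band* is an open interval $(\lambda,\lambda+\delta)$ with $\lambda\in\delta\mathbb Z$ and $\lambda\ge\lambda_0$. A *descent* of the band is a stretch of such a sequence whose first term is at least $\lambda+\delta$, whose last term is at most $\lambda$, and whose other terms are in the band. It is *located* at the vertex of its first term. An *ascent* is defined symmetrically.

**Lemma 3.** The number of descents of a band is at most the number of markers whose level is in the band.

*Proof.* Each sequence is cyclic, or begins and ends below the band. So there are as many ascents as descents.

By (3), a sequence increases only from a term $y_j$ to the next term $x_k$, and by at most $\delta^2$. An ascent therefore passes through at least $1/\delta-1$ consecutive vertices with levels in the band. By (3), the arcs between them have $r\le2\delta$, so one of these vertices is a marker. Different ascents give different markers. QED

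**Lemma 4.** Let $\Lambda=L^2\delta$ and $\lambda\ge\lambda_0$. Suppose a route leads from $j$ to $k$, with $x_j\ge\lambda+\Lambda$ and $y_k\le\lambda$. Then a descent of some band contained in $[\lambda,\lambda+\Lambda]$ is located on the route.

*Proof.* Suppose not. Cut the route at its first vertex with $y<\lambda+2\delta$, and list $x$ and $y$ for its successive vertices. Truncate all these numbers to $[\lambda,\lambda+\Lambda]$. The total decrease along the list exceeds $\Lambda-2\delta$.

Group the vertices that are not loops of $\mathcal A$ into maximal *pieces* along which the route follows $\mathcal A$. The decrease has three parts.

First, each loop contributes at most $\delta^2$, for a total of at most $\delta$.

Second, each arc of the route outside the pieces contributes at most its value of $r$. By Proposition 2c) the total is at most $10L\delta$.

Third, each piece contributes less than $2\delta$, since otherwise it contains a descent. We bound the number of pieces that contribute a positive amount. Consider such a piece, ending at a vertex $i$ other than the last vertex of the route. Then $\lambda+2\delta\le y_i<\lambda+\Lambda$. The next term of the strand exceeds $y_i-2\delta$, for otherwise a descent is located at $i$. So $i$ is assigned, and by (3) its arc in $\mathcal A$ has $r<3\delta$. This arc differs from the arc of the route, by maximality of the piece. Thus a short nontree arc starts at $i$. By Proposition 2c), there are fewer than $L$ such pieces.

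The total decrease is at most $(12L+1)\delta$, a contradiction. QED

*Proof of Proposition 3.* Put $\Lambda'=2\Lambda+L^{58}\delta$ and let $\lambda\ge\lambda_0$. Let $I$ be the set of markers of level at least $\lambda+\Lambda'$, let $J$ be the set of those of level at most $\lambda$, and let $n$ be the number of remaining markers.

Call a marker of $I$ *bad* if its tail contains some $j$ with $y_j\le\lambda+\Lambda'-\Lambda$. Call a marker of $J$ bad if its funnel contains some $k$ with $x_k\ge\lambda+\Lambda$. By Lemma 4, the tail or funnel of a bad marker contains the location of a descent of a band in $[\lambda,\lambda+\Lambda']$. By Lemma 3 there are at most $n$ such descents. So at most $(L^{25}+1)n$ markers are bad.

If $j$ is in the tail of a good marker of $I$ and $k$ is in the funnel of a good marker of $J$, then $r_{jk}\ge y_j-x_k>L^{58}\delta$. Proposition 2b), applied to the good markers, now gives

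$$\min\{|I|,|J|\}\le n+2(L^{25}+1)n\le L^{26}n .$$

Let $\lambda_1$ be the larger of $\lambda_0$ and the smallest marker level. Let $b_t\ge1$ be the number of markers of level at most $\lambda_1+t\Lambda'$. We have shown that

$$b_{t+1}-b_t\ge L^{-26}\min\{b_t,K-b_{t+1}\}.$$

Until $b_t=K$, the ratio $b_t/(K-b_t)$ therefore grows by a factor of at least $1+L^{-26}$ at each step. Hence all marker levels are at most $\lambda_2=\lambda_1+L^{27}\Lambda'$.

Every vertex has a route to a marker. If a vertex had level at least $\lambda_2+\Lambda$, Lemmas 4 and 3 would produce a marker above $\lambda_2$. Since $L^{27}\Lambda'+\Lambda\le Q\delta$, the result follows. QED

# 5 The Number of Bids in a Phase

Let $p$ be the initial prices of a phase, satisfying $2\epsilon$-CS with a complete assignment $\mathcal A_0$. Put

$$\delta_0=\max\{2\sqrt\epsilon,\delta_-\}.$$

By Section 2 we may assume $\epsilon\le L^{-c}$, with $c$ so large that all scales constructed below are at most $\delta_+$. Note that $3\epsilon\lceil1/\delta\rceil\le\delta$ for every scale $\delta\ge\delta_0$.

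In this section $x_j$, $y_i$ and the slacks $s_{ik}=r_{ik}+x_k-y_i$ refer to the initial prices. Shift these prices so that $\max_jx_j=0$. Then $y_i\le0$, and $x_j\ge-L/2$ by Lemma 1. By Proposition 3,

$$\text{at every scale }\delta\ge\delta_0,\text{ all markers have }x_v\ge-Q\delta. \tag{4}$$

Call a vertex $j$ *moved* if $(j,j)\notin\mathcal A_0$. An *alternating walk* is a sequence of sinks in which each step $j\to k$, $k\ne j$, uses the link $(i,k)$, where $(i,j)\in\mathcal A_0$. The slack of the step is $s_{ik}$.

**Lemma 5.** Consider an alternating walk with $\lceil1/\delta\rceil$ steps and total slack at most $\delta$, where $\delta\ge\delta_0$ is a scale.

a) Its first sink has level at least $-Q^2\delta$. Also, every moved vertex has level at least $-Q^2\delta_0$.

b) Let $\delta\ge Q^2\delta_0$. All moved vertices are in $W_\delta$. If the last sink of the walk has level at least $-\delta$, it is in $W_\delta$.

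*Proof.* a) Follow the alternating walk until it meets a moved vertex, and then go around the cycle of $\mathcal A_0$ through that vertex. This gives a walk of $\lceil1/\delta\rceil$ arcs $j_t\to j_{t+1}$ such that

$$x_{j_{t+1}}+r_{j_tj_{t+1}}\le x_{j_t}+e_t,\qquad e_t\ge0,\qquad\sum_te_t\le2\delta .$$

Such a walk also starts from every moved vertex, with $\delta=\delta_0$. The numbers $z_t=x_{j_t}-\sum_{t'<t}e_{t'}$ are at least $-L$, and along each arc they decrease by at least $r$.

Suppose $z_0<-Q^2\delta$. For $s=2^mQ^2\delta<L$, consider the portion of the walk with $-2s\le z_t<-s$, and use the scale $\delta'=s/(2Q)$. The levels on this portion are below $-s/2$, so by (4) it contains no marker. At most $s/(10\delta')=Q/5$ of its arcs are not short. It therefore has at most $(Q/5+1)/(10\delta')\le Q^2/(10s)$ vertices. Summing over $m\ge0$, the whole walk has at most $1/(5\delta)$ vertices, a contradiction.

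b) By a), arcs of $\mathcal A_0$ have $r_{jk}\le x_j-x_k+2\epsilon\le2\delta$. So each cycle of $\mathcal A_0$ is short and contains a marker, which proves the first claim.

If the last sink is not moved, consider the maximal final stretch of the walk consisting of unmoved sinks. A step from an unmoved sink raises the level by at most its slack, so all levels on the stretch are at least $-2\delta$. Each link $(i,k)$ by which the walk enters a sink of the stretch has $r_{ik}=y_i+s_{ik}-x_k\le3\delta$. If the stretch is the whole walk, it is a walk of short arcs and contains a marker. Otherwise it is entered by a short arc from a moved vertex. In both cases it ends in $W_\delta$. QED

*Proof of Proposition 1c).* Take the final assignment and prices of the phase as $\mathcal A_0$ and $p$, with $\epsilon$ so small that $\delta_0=\delta_-$. By Lemma 5b) and (2), a cycle of $\mathcal A_0$ has $m\lesssim\sqrt N$ arcs. Its cost is at most $2\epsilon m$ and greater than $1/(Lm)$. For $C$ large enough, this is impossible when $\epsilon\le1/(N\log^CN)$. QED

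Let $\Delta_j$ be the current price of $j$ minus its initial price, and put $w_{ij}=s_{ij}+\Delta_j\ge0$. A bidder $i$ chooses a sink with the smallest $w_{ij}$. Under (M) it raises that number to the second smallest plus $\epsilon$.

An unassigned source $i$ has a *trail*, constructed backward as follows. Start at its sink in $\mathcal A_0$. As long as the present sink is assigned, go to the sink that its current owner has in $\mathcal A_0$. Read in reverse, this is an alternating walk of distinct sinks $k_0,\ldots,k_m$, with $k_0$ unassigned and $(i,k_m)\in\mathcal A_0$. Let $s_t$ be the slack of step $t$. The two CS conditions give

$$\Delta_{k_0}=0,\qquad s_t+\Delta_{k_t}\le\Delta_{k_{t-1}}+3\epsilon,\qquad\min_jw_{ij}\le\Delta_{k_m}+2\epsilon. \tag{5}$$

**Lemma 6.** For every order and all permitted increments, the following hold.

a) At every scale $\delta\ge3Q^2\delta_0$, any $\lceil1/\delta\rceil$ consecutive steps of a trail have total slack at most $\delta$.

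b) There is a number $h$ with $1/\delta_0\le h\lesssim1/\delta_0$ such that $w_{ij}\le H:=\epsilon h$ whenever $i$ is about to bid for $j$.

*Proof.* Apply Section 4 to the current prices at scale $\delta_0$. Here $\lambda_0\le0$.

If an unassigned source has current level at least $\delta_0$, its strand has a descent of $(0,\delta_0)$, and some marker has current level below $\delta_0$. By Proposition 3, unassigned sources therefore always have current level at most $(Q+1)\delta_0$. The same bound holds for any sink that is about to receive a bid.

We claim that at all times some marker has current level at most $(2Q+1)\delta_0$. This is clear if no marker has received a bid. Otherwise, Proposition 3 gives this bound for all vertices just before the latest bid for a marker, and the other markers have not changed since. Using Proposition 3 once more,

$$x_j+\Delta_j\le4Q\delta_0\quad\text{for all }j. \tag{6}$$

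Let $n=\lceil1/\delta_0\rceil$, and let $k_t$ maximize $\Delta$ on a trail. If $t<n$, then $\Delta_{k_t}\le\delta_0$. Otherwise (5) shows that the $n$ steps ending at $k_t$ have total slack at most $\delta_0$. Lemma 5a) gives $x_{k_{t-n}}\ge-Q^2\delta_0$. By (5) and (6), in either case

$$\Delta_{k_t}\le2Q^2\delta_0 .$$

Summing (5) now proves a). It also proves b) when $\delta_0=2\sqrt\epsilon$.

Suppose $\delta_0=\delta_-$, and put $\delta=3Q^2\delta_0$. By a) and Lemma 5a), all but the last $\lceil1/\delta\rceil$ sinks of a trail have level at least $-Q^2\delta$. By Lemma 5b), all but $2\lceil1/\delta\rceil$ of its sinks lie in $W_{Q^2\delta}$. So $m\lesssim\sqrt N\lesssim1/\delta_0$, and (5) gives $w_{ij}\le3\epsilon(m+1)$. QED

Each sink thus receives at most $h+1\lesssim\sqrt N$ bids, *which proves Proposition 1b).* From now on we assume (M) and (O). Put

$$\sigma=10\max\{H,\delta_0\}\lesssim\delta_0,\qquad\delta_1=2\sqrt\sigma,\qquad\delta_2=Q^2\delta_1 .$$

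Then $\delta_2\ge\max\{5H,10Q^2\delta_0\}$ and $h\delta_2^2\lesssim1$.

The *rank* of a sink is the supremum of the number of steps in an alternating walk from it in which every step has slack at most $\sigma$. Call a sink *shallow* if its rank is less than $\lceil1/\delta_1\rceil$, and *deep* otherwise. Since $\sigma\lceil1/\delta_1\rceil\le\delta_1$, Lemma 5a) shows that

$$x_j\ge-\delta_2\quad\text{for every deep sink }j. \tag{7}$$

**Lemma 7.** The phase opens with a sequence of bids in which each bidder takes its sink in $\mathcal A_0$, and after which every shallow sink has $\Delta_j\ge5H$.

*Proof.* We show by induction that, until all shallow sinks are assigned, every bid is of this form, and each assigned shallow sink of rank $t$ has $\Delta\ge\sigma-2\epsilon(t+1)$. The latter number is at least $\sigma/2\ge5H$. No source is outbid by such bids, so rule (O) remains in force.

Let $j$ be an unassigned shallow sink of least rank $t$, and let $(i,j)\in\mathcal A_0$. Then $i$ is unassigned and $w_{ij}\le2\epsilon$. Every other sink $k$ has $s_{ik}>\sigma$ or has rank less than $t$, so $w_{ik}\ge\sigma-2\epsilon t$. Thus $\pi_i\ge\sigma-2\epsilon(t+1)$.

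The source $i'$ selected by (O) has $\pi_{i'}\ge\pi_i>2\epsilon$. Its sink $j'$ in $\mathcal A_0$ has received no bid, so $w_{i'j'}\le2\epsilon<\pi_{i'}$. Hence $j'$ is its only preferred sink, and the bid raises the price of $j'$ by more than $\sigma-2\epsilon(t+1)$. If $j'$ is shallow, its rank is at least $t$. This completes the induction. QED

By Lemma 6b), shallow sinks receive no bids after the opening, and their owners remain assigned. Furthermore, by (7), after the opening

$$w_{ik}<5H\quad\Longrightarrow\quad k\text{ is deep and }r_{ik}=y_i+s_{ik}-x_k\le2\delta_2. \tag{8}$$

*Proof of Proposition 1a).* Let $\delta\ge\delta_2$ be a scale. We first show that

$$\text{if }i\text{ bids for }j\text{ when }\Delta_j\ge6\epsilon/\delta,\text{ then }i,j\in W_\delta. \tag{9}$$

Such a bid comes after the opening, so the trail of $i$ ends at a deep sink. By (5) the trail has at least $\lceil1/\delta\rceil$ steps. By Lemma 6a), (7) and Lemma 5b), its last sink is in $W_\delta$. Vertex $i$ is either that sink or is moved, so $i\in W_\delta$. Then (8) gives $j\in W_\delta$.

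Put $n=6/\delta_2$ and $W=W_{\delta_2}$, so that $n|W|\lesssim N$. Call a bid for $j$ *late* if $\Delta_j\ge\epsilon n$ just before it.

We first count the bids that are not late. Those with $\Delta_j<12\epsilon/\delta_+$ number $\lesssim N$. For each scale $\delta=2\delta_2,4\delta_2,\ldots$, those with $6\epsilon/\delta\le\Delta_j<12\epsilon/\delta$ number at most $(6/\delta+1)|W_\delta|\lesssim N$, by (9) and (2). There are $O(\log N)$ such scales, so the total is $\lesssim N$.

Late bids with increment at least $\epsilon n$ number at most $|W|(h/n+1)\lesssim N$. It remains to count late bids with smaller increments.

Let $\mathcal G$ be the bipartite graph on the sources and sinks of $W$ whose links are the $(i,i)$ and the arcs that are short at scale $\delta_2$. By (8) and (9), every late bid uses a link of $\mathcal G$. The graph has at most $2|W|+KL$ links. Every source has degree at least two. Every sink has degree at least two, except that markers may have degree one. Hence the nodes of degree at least three, which we call *junctions*, have total degree $\lesssim\delta_2^2N$.

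Call a sink of $\mathcal G$ *exceptional* if it is a junction, is adjacent to a junction, or shares a source of degree two with a junction. There are $\lesssim\delta_2^2N$ exceptional sinks.

Write $\iota(b)$ for the increment of a bid $b$. A late bid $b$ outbids some source; let $b'$ be the next bid of that source. Call $b$ *terminal* unless $b'$ is late and $\iota(b')\ge\iota(b)+\epsilon$. The map $b\mapsto b'$ is one-to-one, so the late bids split into chains, each ending with a terminal bid. The $t$th bid of a chain has increment at least $t\epsilon$. The number of late bids with increment below $\epsilon n$ is therefore at most

$$\sum_{b\text{ terminal}}\min\{n,\iota(b)/\epsilon\}. \tag{10}$$

Terminal bids that are the first or last late bid for their sink contribute at most $2n|W|\lesssim N$ to (10). For any sink, the increments of all bids but the last total at most $H$. So the other bids for exceptional sinks contribute $\lesssim h\delta_2^2N\lesssim N$.

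Consider a remaining terminal bid $b$, for a sink $j$, which outbids $i$. Let $b^-$ be the bid by which $i$ obtained $j$. It is late, so $(i,j)$ is in $\mathcal G$. Since $j$ is not exceptional, $i$ has exactly one other neighbor $k$ in $\mathcal G$, and $k$ has at most two neighbors. By (8), all sinks other than $j$ and $k$ have $w_{i\cdot}\ge5H$.

Since $b$ is not the last bid for $j$, just after $b$ we have $w_{ij}=s_{ij}+\Delta_j\le2H$. So $k$ was the second best sink of $i$ at $b^-$. Let $z$ be the value of $w_{ik}$ at that time. From $b$ onward,

$$w_{ij'}\ge z+\epsilon+\iota(b)\quad\text{for all }j'\ne k. \tag{11}$$

We draw two conclusions from (11).

(i) *Between $b^-$ and the completion of $b'$, the price of $k$ rises by at least $\iota(b)$.* If $b'$ is a bid for $k$, this follows from (11) and rule (M). Otherwise $k$ is no better than the sink chosen at $b'$, and it follows from (11) directly.

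(ii) *Sink $k$ received no late bid before $b^-$.* Suppose it did. From then on, only its neighbors in $\mathcal G$ own it or bid for it. At $b^-$ it is owned by its only neighbor other than $i$, so its price is unchanged until $i$ bids again. By (11), $b'$ is then a late bid for $k$ with $\iota(b')\ge\iota(b)+2\epsilon$. This contradicts the assumption that $b$ is terminal.

Fix $(i,j)$, and let $b_1,\ldots,b_m$ be the corresponding remaining terminal bids, in order. Their time intervals $(b_t^-,b_t']$ are disjoint. If $m\ge2$, then by (i) sink $k$ receives a bid in interval $m-1$. By (ii), applied to $b_m$, that bid is not late. So $\Delta_k<\epsilon n$ just before it, and (i) gives

$$\sum_{t\le m-2}\iota(b_t)<\epsilon n .$$

Hence the pair $(i,j)$ contributes at most $3n$ to (10). There are at most $2|W|$ such pairs, so (10) is $\lesssim N$. QED

The next example shows that the exponent $3/2$ in Proposition 1b) is sharp for a single phase, and that rule (M) cannot be dropped from part a).

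**Example 1.** Exchange the roles of sources and sinks in Section 3. This gives optimal prices $\hat p$ and a tree $\hat f$ such that the links of zero slack are exactly the $(j,j)$ and the $(\hat f(j),j)$. Let $D_j$ be the depth of $j$ in this tree, and start a phase with $p_j=\hat p_j-2\epsilon D_j$.

For all sufficiently small $\epsilon$, depending on the instance, these prices satisfy $2\epsilon$-CS with the optimal assignment, and the phase ends at that assignment. The final $\epsilon$-CS condition for source $\hat f(j)$, where $j$ is not the root, reads $\Delta_j\ge\Delta_{\hat f(j)}+\epsilon$. Hence $\Delta_j\ge\epsilon D_j$.

By Lemma 2a), with probability tending to one, at least half of the vertices have depth at least $\lfloor\sqrt{N/(2L^9)}\rfloor$. If every increment equals $\epsilon$, the phase therefore needs $N^{3/2}/\log^{O(1)}N$ bids, in any order.

We finally count arithmetic operations for the scaling schedule stated after Proposition 1. Links with $c_{ij}\ge L$ can be discarded in one pass, and with probability tending to one each node retains $O(L)$ links. A bid then takes $O(L)$ operations. Rule (O) can be implemented with a heap, at $O(L^2)$ operations per bid. Under (M) and (O), the total is

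$$O(A)+N\log^{O(1)}N$$

with probability tending to one. For the complete graph this is $O(N^2)$, the size of the input. In that case the same order holds for arbitrary order and increments, by Proposition 1b). We do not know whether the nearly linear bound on the number of bids survives without rule (O) when each phase inherits its prices from the preceding one.
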